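\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\tx}{\mathsf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hbG}{\widehat{\mathbf{G}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Junction conditions for finite horizon control problems on multi-domains under controllability by Lie brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study junction conditions for Hamilton--Jacobi--Bellman (HJB) equations whose dynamics and running cost jump across interfaces. We replace the usual normal controllability by H\"ormander's condition, of any step. We assume that neighbouring subdomains share the same driftless vector fields in the normal variables, that the data are Lipschitz in the remaining variables, and that the controls tangent to each stratum form a space of locally constant dimension. For analytic fields H\"ormander's condition can be dropped. For driftless analytic systems with subanalytic interfaces, the condition on dimensions can always be met by subdividing the strata. For every lower semi-continuous final cost the value function is the unique bilateral solution. Under H\"ormander's condition and for a continuous final cost, it is the unique continuous viscosity solution. The first result also covers the interfaces considered by Ghilli, Rao and Zidani, once their definition of bilateral solution is completed; an example shows that a completion is necessary. Two further examples show that neither the condition on dimensions nor the alternative ``H\"ormander or analytic'' can be omitted.
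\end{abstract}

\section*{Introduction}

Consider a finite horizon control problem in $\R^d$ whose velocities and running costs are discontinuous across a set of interfaces. Inside each subdomain the value function solves a classical HJB equation. We ask which conditions on the interfaces single it out among the solutions of these equations, and how much controllability this takes.

Bressan and Hong \cite{BH} imposed one tangential inequality on each stratum of the discontinuity set. They obtained uniqueness under regularity assumptions on the solutions or on the optimal trajectories. Two-domain problems were analysed in \cite{BBC,BBC2,RSZ}, and junction conditions built on the essential dynamics of \cite{BW} were introduced in \cite{RZ}. Our starting point is the paper of Ghilli, Rao and Zidani \cite{GRZ}, in which the interfaces are parallel or orthogonal hyperplanes. Its first main theorem concerns Lipschitz final costs and requires a full ball of velocities on the interfaces. The second concerns lower semi-continuous final costs and also allows strata with no tangent velocity. The most general theory is due to Barles and Chasseigne \cite{BC15,BC24}. It covers locally flattenable stratifications and semi-continuous solutions under \emph{normal controllability}: near each stratum, the normal components of the velocities must fill a ball. Jerhaoui and Zidani \cite{JZ} prove a strong comparison principle for the essential Hamiltonian, again with first order controllability across the interfaces.

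Nonholonomic systems often fall outside this framework. They can be controllable through Lie brackets although, at the \emph{characteristic points} of an interface, all their velocities are tangent to it. There normal controllability fails, the tangential dynamics can be discontinuous, and one cannot expect Lipschitz solutions. For H\"ormander vector fields, Soravia \cite{So} and De Zan and Soravia \cite{DS} proved uniqueness for equations with a scalar coefficient that is piecewise continuous across Lipschitz hypersurfaces. Essebei, Giovannardi and Verzellesi \cite{EGV} treat discontinuous stationary equations in Carnot groups by means of Monge solutions, whose definition uses the optimal cost between nearby points. We know of no uniqueness result for the tangential junction conditions of \cite{BH,GRZ} under H\"ormander's condition of arbitrary step.

We prove such a result, for continuous and for lower semi-continuous solutions. Locally we split the variables into two groups. In the first group the strata are invariant under translation, and the data are Lipschitz but otherwise arbitrary. In the second the motion is generated by driftless vector fields common to all neighbouring subdomains, while control sets and costs may jump. The strata are only $C^1$ and may have cusps. The fields must satisfy H\"ormander's condition or be analytic, and the controls tangent to a stratum must form a space of locally constant dimension. For autonomous, tangentially Lipschitz data, normal controllability is the special case of the coordinate fields.

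The condition on dimensions reflects a phenomenon which normal controllability excludes. A junction condition may be needed on the characteristic set itself, although the data have no additional discontinuity there. Without it, uniqueness fails even for a plane in the Heisenberg group. We also show that uniqueness can fail for $C^\infty$ fields which are neither analytic nor bracket generating. Finally, the uniqueness assertion of \cite[Theorem 1.9]{GRZ} is not correct with the definition of bilateral solution given there. Our lower semi-continuous theorem contains a corrected version.

As in \cite{F,BW,GRZ}, we express the optimality principles as invariance properties of closed sets. We measure the distance to such a set in the first group of variables only, together with time and cost. This is a geometric form of the tangential regularization of \cite{BBC2,BC15}. The distance turns out to be Lipschitz for the Carnot--Carath\'eodory metric, hence along every trajectory. We bound its derivative at almost every time by comparing the trajectory with a curve lying in the current stratum. The nilpotent approximation \cite{Bel} shows that the two curves agree to first order in that metric, whatever the step. No induction on the strata is needed.

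We do not treat the essential Hamiltonian or time-dependent data. A drift in the normal variables, or different families of fields in adjacent subdomains, is covered only where normal controllability or the alternative of \cite{GRZ} holds.

Section \ref{s1} states the results, and Section \ref{s2} recalls the properties of the value function. Sections \ref{s3} and \ref{s4} relate supersolutions and subsolutions to the optimality principles. The main results are proved in Section \ref{s5}, and Section \ref{s6} contains the counterexamples. Technical lemmas and quoted results are in the appendices.

\section{Notations, framework and main results}\label{s1}

\subsection{Notations}
We write $B_r$ for the closed ball of radius $r$ about the origin of any Euclidean space, and lsc, usc for lower and upper semi-continuous. Continuity and Lipschitz continuity of multifunctions refer to the Hausdorff distance.

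A $C^1$ function $\phi$ \emph{touches $u$ from below} (\emph{above}) on a set $Y$ at $P\in Y$ if $u(P)$ is finite and $(u-\phi)|_Y$ has a local minimum (maximum) at $P$. A vector $\nu$ is \emph{normal} to a set $S$ at $P\in S$ if $\nu=D\psi(P)$ for a $C^1$ function $\psi$ such that $\psi|_S$ has a local maximum at $P$.

For $C^\infty$ vector fields $X_1,\dots,X_m$ on an open set, put $\sigma(y)a=\sum_i a_iX_i(y)$ for $a\in\R^m$. A \emph{horizontal curve} is a solution of $\dot y=\sigma(y)a(s)$ in that set, and its length is $\int|a|$. The Carnot--Carath\'eodory distance $d_X(y,\bar y)\in[0,+\infty]$ is the infimum of the lengths of horizontal curves from $y$ to $\bar y$. The fields are \emph{bracket generating} (H\"ormander's condition) if they and their iterated Lie brackets span the whole space at each point.

\subsection{Assumptions}
\begin{description}
\item[(H1)] $\R^d$ is the disjoint union of at most countably many embedded $C^1$ submanifolds, called strata.
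\item[(HG)] $G:\R^d\rightsquigarrow\R^d\times\R$ is usc with nonempty compact convex images, and there is $c>0$ such that $|f|\le c(1+|x|)$ for all $(f,\ell)\in G(x)$.
\end{description}
The union $\Gamma$ of the strata of dimension less than $d$ is closed. The set $G(x)$ consists of the admissible pairs of velocity and running cost. Up to the sign of its last component, it is the augmented dynamics of \cite{GRZ}.

A \emph{trajectory} is a pair $(\tx,\ell)$, with $\tx$ absolutely continuous and $\ell$ measurable, such that $(\dot\tx(s),\ell(s))\in G(\tx(s))$ for a.e.\ $s$. Given $T>0$ and a lsc final cost $\vp:\R^d\to\R\cup\{+\infty\}$, the value function is
\[
v(t,x)=\inf\Big\{\vp(\tx(T))+\int_t^T\ell(s)\,ds\ :\ (\tx,\ell)\text{ is a trajectory on }[t,T],\ \tx(t)=x\Big\}.
\]

\subsection{Tangential dynamics. Controllability by brackets}
For a stratum $M$ and $x\in M$, let
\[
G_M(x)=\{(f,\ell)\in G(x): f\in T_xM\},\qquad F_M(x)=\{f:(f,\ell)\in G_M(x)\text{ for some }\ell\}.
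\]

\begin{dfntn}\label{bracket}
A point is a \emph{bracket point} if it has a neighbourhood with $C^1$ coordinates $x=(x',y)\in U'\times U''$, where $U'\subset\R^{d-n}$ and $U''\subset\R^n$ are open and $0\le n\le d$, in which the following holds. There are $C^\infty$ vector fields $X_1,\dots,X_m$ on $U''$, a number $r>0$, and a bounded multifunction $\hG$ on $U'\times U''$ with compact convex images in $\R^{d-n}\times\R^m\times\R$, such that:
\begin{description}
\item[(B1)] each stratum meeting the chart has there the form $U'\times N$, with $N$ a $C^1$ submanifold of $U''$;
\item[(B2)] $G(x)=\{(b,\sigma(y)a,\ell):(b,a,\ell)\in\hG(x)\}$, and the projection of $\hG(x)$ on $\R^m$ contains $B_r$;
\item[(B3)] $\hG$ is continuous on each stratum, and Lipschitz in $x'$ uniformly in $y$;
\item[(B4)] on each $N$, the dimension of $E_N(y)=\{a\in\R^m:\sigma(y)a\in T_yN\}$ is locally constant;
\item[(B5)] the fields $X_i$ are bracket generating, or they are real analytic.
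\end{description}
If the fields can be taken bracket generating, we speak of a \emph{H\"ormander point}. We denote by $\Sigma$ the closed set of points which are not bracket points.
\end{dfntn}

The main case is $\Sigma=\emptyset$. In order to include the setting of \cite{GRZ}, we allow on $\Sigma$ a weak form of the alternative used there.
\begin{description}
\item[(HC)] If $x_0\in\Sigma$ and $M$ is its stratum, then one of the following holds:
\begin{enumerate}[(a)]
\item $G_M(x_0)=\emptyset$;
\item there are $r>0$ and a neighbourhood of $x_0$ in $M$ on which $G_M$ is lsc and $F_M(x)\supset B_r\cap T_xM$.
\end{enumerate}
\end{description}

\begin{rmrk}
\begin{enumerate}[(i)]
\item In an open stratum where $G$ is locally Lipschitz, every point is a H\"ormander point, with $n=0$. Under hypothesis (H2) or (H3) of \cite{GRZ}, every point of the interfaces satisfies (a) or (b), by \cite[Proposition 1.4(i)]{GRZ}. Thus each of these hypotheses implies {\bf(HC)}.
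\item Normal controllability is the case $m=n$, $\sigma=\mathrm{Id}$, $\hG=G$. Then {\bf(B4)} and {\bf(B5)} hold automatically and the point is a H\"ormander point.
\item If $n=d$, then {\bf(B1)} is no restriction and no Lipschitz continuity of $\hG$ is required. The strata may have cusps or accumulate on each other.
\item An intermediate example is a vehicle in a current:
\[
\dot x_1=a_1\cos\theta+c_\pm,\qquad \dot x_2=a_1\sin\theta,\qquad\dot\theta=a_2,\qquad |a|\le r_\pm,\qquad \ell=\ell_\pm
\]
for $\pm x_2>0$. Here $c_\pm$, $\ell_\pm$ and $r_\pm>0$ are arbitrary constants, and the convex hull is taken on $\{x_2=0\}$. On the lines $\{x_2=\sin\theta=0\}$ all velocities are tangent to the interface, so normal controllability and (H3) of \cite{GRZ} both fail. If these lines are made strata, every point is a H\"ormander point, with $x'=x_1$, $X_1=\sin\theta\,\partial_{x_2}$ and $X_2=\partial_\theta$.
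\end{enumerate}
\end{rmrk}

The next statement is proved in Appendix \ref{appA}, without using {\bf(B5)}.

\begin{prpstn}\label{tang}
Assume {\bf(H1)}, {\bf(HG)}, {\bf(HC)}. For each stratum $M$, the multifunction $G_M$ is lsc on $M$. If $(f_0,\ell_0)\in G_M(x)$, there is a trajectory in $M$, defined on some interval $[-h,h]$, such that $\tx(0)=x$ and $(\dot\tx,\ell)$ is continuous and equals $(f_0,\ell_0)$ at time $0$.
\end{prpstn}

\subsection{Main results}
With the convention $\sup\emptyset=-\infty$, set
\begin{gather*}
H(x,p)=\max_{(f,\ell)\in G(x)}\{-p\cdot f-\ell\},\qquad H_M(x,p)=\sup_{(f,\ell)\in G_M(x)}\{-p\cdot f-\ell\},\\
H_*(x,p)=\liminf_{\bar x\to x}H(\bar x,p).
\end{gather*}
We consider the inequalities
\begin{align}
-\partial_tu+H(x,Du)&\ge0&&\text{on }(0,T)\times\R^d,\label{sup}\\
-\partial_tu+H_M(x,Du)&\le0&&\text{on }(0,T)\times M,\text{ for every stratum }M,\label{sub}\\
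-\partial_tu+H_*(x,Du)&\le0&&\text{on }(0,T)\times\R^d.\label{ishii}
\end{align}
The pair \eqref{sup}--\eqref{sub} is the HJB system with tangential junction conditions of \cite{BH,GRZ}. Inequality \eqref{ishii} is Ishii's subsolution inequality, also used in \cite{BC24}. We say that $u$ satisfies one of these inequalities \emph{from below} (\emph{above}) if, whenever $\phi$ touches $u$ from below (above) on the indicated set, $\phi$ satisfies it at the point of contact. The functions $u$ below are defined on $(0,T]\times\R^d$.

\begin{dfntn}
A \emph{supersolution} is a lsc function with values in $\R\cup\{+\infty\}$ which satisfies \eqref{sup} from below.
\end{dfntn}

\begin{dfntn}\label{defsub}
A \emph{subsolution} is a usc function with values in $\R\cup\{-\infty\}$ which satisfies \eqref{sub} from above. It is \emph{strong} if it also satisfies \eqref{ishii} from above.

A \emph{bilateral subsolution} is a lsc function $u$ with values in $\R\cup\{+\infty\}$ which satisfies \eqref{sub} and \eqref{ishii} from below, together with
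\begin{equation}\label{final}
u(T,x)=\liminf_{t\uparrow T,\ \bar x\to x}u(t,\bar x)\qquad\text{for all }x\in\R^d
\end{equation}
and, for every trajectory ending at a time $t\in(0,T]$ at a point of $\Sigma$,
\begin{equation}\label{trace}
u(t,\tx(t))=\liminf_{s\uparrow t}u(s,\tx(s)).
\end{equation}
\end{dfntn}

Condition \eqref{final} is the usual one for lsc solutions \cite{BJ,F}. Condition \eqref{trace} is of the kind used in \cite{HWZ} for state constraints, and it is void when $\Sigma=\emptyset$.

\begin{dfntn}
Let $u$ be a supersolution with $u(T,\cdot)=\vp$. It is a \emph{viscosity solution} if it is also a subsolution, in which case it is finite and continuous. It is a \emph{bilateral solution} if it is also a bilateral subsolution.
\end{dfntn}

\begin{thrm}\label{thmC}
Assume {\bf(H1)}, {\bf(HG)}, {\bf(HC)}.
\begin{enumerate}[(i)]
\item Let $u_1$ be a finite continuous subsolution or, if $\Sigma=\emptyset$, a strong subsolution. Let $u_2$ be a supersolution. If $u_1(T,\cdot)\le u_2(T,\cdot)$, then $u_1\le u_2$.
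\item If every point is a H\"ormander point and $\vp:\R^d\to\R$ is continuous, then $v$ is continuous and is the unique viscosity solution.
\end{enumerate}
\end{thrm}

\begin{thrm}\label{thmL}
Assume {\bf(H1)}, {\bf(HG)}, {\bf(HC)}. If $u_1$ is a bilateral subsolution, $u_2$ is a supersolution and $u_1(T,\cdot)\le u_2(T,\cdot)$, then $u_1\le u_2$. For every lsc $\vp:\R^d\to\R\cup\{+\infty\}$, the value function is the unique bilateral solution.
\end{thrm}

Unlike in \cite{GRZ}, the solutions are subject to no growth condition and to no Lipschitz condition on $\Gamma$. For driftless analytic systems, {\bf(B4)} can always be arranged.

\begin{crllr}\label{cor}
Let $X_1,\dots,X_m$ be real analytic vector fields on $\R^d$ with at most linear growth. Let $\mathcal P$ be a locally finite partition of $\R^d$ into subanalytic sets, for instance the faces cut out by finitely many hyperplanes. There is a locally finite refinement of $\mathcal P$ into $C^1$ strata, depending only on $\mathcal P$ and the fields, with the following property.

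Let $\hG:\R^d\rightsquigarrow\R^m\times\R$ be bounded, usc, and continuous on each element of $\mathcal P$. Suppose that its images are compact and convex, and that their projections on $\R^m$ contain a fixed ball $B_r$, $r>0$. Put $G(x)=\{(\sigma(x)a,\ell):(a,\ell)\in\hG(x)\}$. Then $\Sigma=\emptyset$, and $v$ is the unique bilateral solution for every lsc $\vp$. If moreover the fields are bracket generating and $\vp$ is finite and continuous, then $v$ is the unique viscosity solution.
\end{crllr}

\section{Basic properties of the value function}\label{s2}

A function $u$ satisfies the \emph{sub-optimality principle} if
\[
u(t_1,\tx(t_1))\le u(t_2,\tx(t_2))+\int_{t_1}^{t_2}\ell(s)\,ds
\]
for every trajectory on an interval $[t_1,t_2]\subset(0,T]$. It satisfies the \emph{super-optimality principle} if for each $(t,x)\in(0,T)\times\R^d$ there is a trajectory on $[t,T]$ with $\tx(t)=x$ and
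\[
u(t,x)\ge u(t_2,\tx(t_2))+\int_t^{t_2}\ell(s)\,ds\qquad\text{for all }t_2\in[t,T].
\]

We use the following standard consequences of {\bf(HG)}; see \cite{AC} or \cite[Section 4.1]{CLSW}. Trajectories exist from every point, forward and backward, for all times. On a bounded time interval, those issued from a compact set stay in a compact set, and the corresponding pairs $(\tx,\int\ell)$ form a compact set for uniform convergence. Finally, the averages of $(\dot\tx,\ell)$ over intervals shrinking to a time $s_0$ have all their cluster points in $G(\tx(s_0))$.

\begin{prpstn}\label{value}
Assume {\bf(HG)} and let $\vp$ be lsc. Then $v$ is lsc with values in $\R\cup\{+\infty\}$. It satisfies both optimality principles, \eqref{final} and \eqref{trace}.
\end{prpstn}

\begin{proof}
By compactness the infimum defining $v$ is attained and $v$ is lsc. Concatenation of trajectories gives sub-optimality, and a minimizer gives super-optimality. Along any trajectory, sub-optimality yields $\limsup_{s\uparrow t}v(s,\tx(s))\le v(t,\tx(t))$. With lower semi-continuity this proves \eqref{trace}. It also proves \eqref{final}, because every point is the end of some trajectory.
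\end{proof}

\section{Supersolutions and the super-optimality principle}\label{s3}

This part is classical and needs no controllability; see \cite{F} and \cite[Theorem 3.1]{GRZ}.

\begin{prpstn}\label{super}
Assume {\bf(HG)}. A lsc function $u$ with values in $\R\cup\{+\infty\}$ is a supersolution if and only if it satisfies the super-optimality principle.
\end{prpstn}

\begin{proof}
Assume super-optimality and let $\phi$ touch $u$ from below at $(t,x)$. Along the trajectory given by that principle, for small $h>0$,
\[
\phi(t+h,\tx(t+h))-\phi(t,x)+\int_t^{t+h}\ell\le0.
\]
Dividing by $h$ and passing to a subsequence, we get $\partial_t\phi+D\phi\cdot f+\ell\le0$ for some $(f,\ell)\in G(x)$. This is \eqref{sup}.

Conversely, apply (T1) of Appendix \ref{appB} to the function $u(t,x)+z$ on $(0,T)\times\R^d\times\R$, with $\Phi=\{1\}\times G(x)$ and $c=0$. The solution obtained is bounded, so it exists up to time $T$. The inequality at $t_2=T$ follows by lower semi-continuity.
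\end{proof}

\section{Subsolutions and the sub-optimality principle}\label{s4}

\begin{thrm}\label{subopt}
Assume {\bf(H1)}, {\bf(HG)}, {\bf(HC)}. Let $u$ be a finite continuous subsolution, or a bilateral subsolution, or, if $\Sigma=\emptyset$, a strong subsolution. Then $u$ satisfies the sub-optimality principle.
\end{thrm}

The three assumptions are in force throughout this section. Step 1 introduces a formulation for closed sets. Step 2 treats the motion near a bracket point and is the core of the proof. Step 3 adds the set $\Sigma$, and Step 4 returns to functions.

\subsection*{Step 1. Invariant sets}

Fix a sign $\e\in\{1,-1\}$ and an open interval $J$. Put
\[
\bG(x)=\{\e(1,f,-\ell):(f,\ell)\in G(x)\},
\]
and define $\bG_M$ from $G_M$ in the same way. An \emph{arc} is a solution $\gamma=(t,\tx,z)$ of $\dot\gamma\in\bG(\tx)$ in $J\times\R^d\times\R$. A relatively closed subset $S$ of $J\times\R^d\times\R$ is \emph{invariant} if every arc starting in $S$ remains in $S$. We consider three conditions on $S$.
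\begin{description}
\item[(N1)] If $M$ is a stratum and $\nu$ is normal to $S\cap(J\times M\times\R)$ at $(t,x,z)$, then $\nu\cdot V\le0$ for all $V\in\bG_M(x)$.
\item[(N2)] If $\nu$ is normal to $S$ at $(t,x,z)$, then $\liminf_{\bar x\to x}\max_{V\in\bG(\bar x)}\nu\cdot V\le0$.
\item[(N3)] If an arc satisfies $\gamma(0)\in S$ and $\tx(0)\in\Sigma$, there are $s_j\downarrow0$ and $c_j\to0$ with $\gamma(s_j)+(0,0,c_j)\in S$.
\end{description}
Since $G$ is locally bounded, these conditions are preserved by $C^1$ changes of the variable $x$.

\begin{lmm}\label{nec}
An invariant set satisfies {\bf(N1)} and {\bf(N2)}.
\end{lmm}

\begin{proof}
Write $\nu=D\psi(P)$ as in the definition of a normal, with $P=(t,x,z)$. For {\bf(N1)}, Proposition \ref{tang} gives an arc in $J\times M\times\R$ starting at $P$ with velocity $V$. It stays in $S$, so $\psi(\gamma(s))\le\psi(P)$ for small $s$, and $\nu\cdot V\le0$.

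If {\bf(N2)} fails, there is $\delta>0$ such that $\{V\in\bG(\bar x):\nu\cdot V\ge\delta\}$ is nonempty for all $\bar x$ near $x$. This multifunction is usc with compact convex images, so it has a solution $\gamma$ starting at $P$. Then $\gamma$ stays in $S$ and $\psi(\gamma(s))\ge\psi(P)+\delta s+o(s)$, a contradiction.
\end{proof}

\subsection*{Step 2. Arcs near a bracket point}

Take a chart as in Definition \ref{bracket}, and group the variables as
\[
\xi=(t,x',z)\in\Xi:=J\times U'\times\R\subset\R^q,\qquad y\in U''.
\]
Put
\[
\hbG(\xi,y)=\{\e((1,b,-\ell),a):(b,a,\ell)\in\hG(x',y)\}\subset\R^q\times\R^m.
\]
The elements of $\bG$ are then the vectors $(\beta,\sigma(y)a)$ with $(\beta,a)\in\hbG(\xi,y)$. Let $R$ bound $\hbG$, let $L>0$ be a Lipschitz constant of $\hbG$ in $\xi$, and let $K=1+R/r$.

For $\rho>0$, let $\Xi_\rho$ be the open set $\{\xi:\xi+B_\rho\subset\Xi\}$. On $\Xi_\rho\times U''$ define
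\begin{equation}\label{defw}
w(\xi,y)=\min\big\{\rho,\ \inf\{|\xi-\bar\xi|:\bar\xi\in\Xi,\ (\bar\xi,y)\in S\}\big\}.
\end{equation}
As $S$ is relatively closed, $w$ is lsc and the infimum is attained when $w<\rho$. Moreover $w$ is $1$-Lipschitz in $\xi$ and vanishes exactly on $S$.

\begin{prpstn}\label{core}
Let $S$ satisfy {\bf(N1)}. Assume also that $S$ satisfies {\bf(N2)} or is the hypograph of a finite continuous function. Then
\begin{equation}\label{lip}
|w(\xi,y)-w(\bar\xi,\bar y)|\le|\xi-\bar\xi|+\frac Rr\,d_X(y,\bar y)
\end{equation}
on $\Xi_\rho\times U''$, and every arc in $\Xi_\rho\times U''$ satisfies
\begin{equation}\label{gron}
w(\gamma(s))\le e^{KLs}\,w(\gamma(0)),\qquad s\ge0.
\end{equation}
\end{prpstn}

\begin{proof}
\emph{1. Inequalities satisfied by $w$.} Let $Y$ be either $U''$ or one of the manifolds $N$, and let $\phi$ touch $w$ from below on $\Xi_\rho\times Y$ at $(\xi,y)$. The derivatives of $\phi$ are taken at this point. We have $|D_\xi\phi|\le1$. We claim that if $Y=N$, then for all $(\beta,a)\in\R^q\times E_N(y)$
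\begin{equation}\label{fine}
D\phi\cdot(\beta,\sigma(y)a)\le K\Big(\dist\big((\beta,a),\hbG(\xi,y)\big)+L\,w(\xi,y)\Big).
\end{equation}
We also claim that if $Y=N$ is open, or if $Y=U''$ and {\bf(N2)} holds, then
\begin{equation}\label{coarse}
|\sigma(y)^{\top}D_y\phi|\le R/r.
\end{equation}

If $w(\xi,y)=\rho$, then $\phi$ has a local maximum on $\Xi_\rho\times Y$ and the left-hand sides vanish. Otherwise choose $(\bar\xi,y)\in S$ with $|\xi-\bar\xi|=w(\xi,y)$. For $(\xi_1,y_1)\in S\cap(\Xi\times Y)$ near $(\bar\xi,y)$ we have $w(\xi_1+\xi-\bar\xi,y_1)\le w(\xi,y)$, and therefore
\[
\phi(\xi_1+\xi-\bar\xi,y_1)\le\phi(\xi,y).
\]
So $D\phi$ is normal to $S\cap(\Xi\times Y)$ at $(\bar\xi,y)$.

To prove \eqref{fine}, apply Lemma \ref{lift} to $C=\hbG(\bar\xi,y)$. It gives $\bar\beta$ such that $(\bar\beta,a)$ is a positive multiple of an element of $C$ and $|\bar\beta-\beta|$ is at most the right-hand side of \eqref{fine}. Since $a\in E_N(y)$, condition {\bf(N1)} yields $D\phi\cdot(\bar\beta,\sigma(y)a)\le0$. As $|D_\xi\phi|\le1$, \eqref{fine} follows.

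To prove \eqref{coarse}, note that by {\bf(B2)}, at every point $\bar x=(\bar x',\bar y)$ of the chart,
\[
\max_{V\in\bG(\bar x)}D\phi\cdot V\ge r\,|\sigma(\bar y)^{\top}D_y\phi|-R.
\]
Now use {\bf(N1)} if $Y=N$ is open, and {\bf(N2)} if $Y=U''$.

\smallskip
\emph{2. Proof of \eqref{lip}.} Fix $a\in\R^m$. We first show that
\begin{equation}\label{line}
w(\xi,y(s))\le w(\xi,y(0))+\frac Rr\,|a|\,s
\end{equation}
along each integral curve of the smooth field $\sigma(\cdot)a$. Under {\bf(N2)} this follows from \eqref{coarse} and (T1), because integral curves are unique.

Suppose instead that $S$ is the hypograph of a continuous function. If $(\bar\xi,y)\in S$ and $y_j\to y$, then adjusting the component $z$ gives $\bar\xi_j\to\bar\xi$ with $(\bar\xi_j,y_j)\in S$. Hence $w$ is usc, and so continuous. Let $\Gamma''$ be the union of the manifolds $N$ of dimension less than $n$; it is closed in $U''$. By \eqref{coarse} and (T1), inequality \eqref{line} holds along curves which avoid $\Gamma''$.

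Inequality \eqref{line} is trivial for constant curves and is a local property of the others. So we may work in a flow box where $\sigma(\cdot)a=\partial_{y_1}$. Let $\pi$ be the projection on the other $n-1$ coordinates. For each $N\subset\Gamma''$ the critical values of $\pi|_N$ form a null set, by Sard's theorem; $C^1$ regularity suffices because $\dim N\le n-1$. The fibres over the other values are discrete. Thus almost every flow line meets $\Gamma''$ in a countable set. (If $n=1$, the set $\Gamma''$ is itself countable.) A continuous function of one variable whose upper right derivative is at most $c$ outside a countable set grows at rate at most $c$. So \eqref{line} holds on almost every flow line, and by continuity on all of them.

In both cases, \eqref{line} gives
\[
w(\xi,y(s))\le w(\xi,y(0))+\frac Rr\int_0^s|a|
\]
for horizontal curves with piecewise constant controls. For a general control, approximate it in $L^1$, keep the initial point fixed, and use the lower semi-continuity of $w$ at the end point. Since horizontal curves can be reversed, \eqref{lip} follows.

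\smallskip
\emph{3. Proof of \eqref{gron}.} Let $\gamma=(\xi,y)$ be an arc. The graph of $\hbG$ is a Borel set by {\bf(H1)} and {\bf(B3)}. By measurable selection there is a measurable $(\beta(s),a(s))\in\hbG(\gamma(s))$ with $\dot\xi=\beta$ and $\dot y=\sigma(y)a$ almost everywhere. By \eqref{lip}, the function $g=w\circ\gamma$ is Lipschitz. It therefore suffices to prove that $g'\le KLg$ almost everywhere.

Almost every time $s_0$ has the following three properties: $g$ is differentiable at $s_0$; $s_0$ is a Lebesgue point of $(\beta,a)$; and $s_0$ is not isolated in $y^{-1}(N)$, where $N$ is the manifold containing $y(s_0)$. Indeed, the last property excludes only countably many times. Fix such a time, and write $(\xi_0,y_0)=\gamma(s_0)$ and $(\beta_0,a_0)=(\beta(s_0),a(s_0))$. Then $\sigma(y_0)a_0=\dot y(s_0)$ is tangent to $N$, that is, $a_0\in E_N(y_0)$.

For $y\in N$, let $\alpha(y)$ be the orthogonal projection of $a_0$ on $E_N(y)$. By {\bf(B4)} the map $\alpha$ is continuous, and $\alpha(y_0)=a_0$. Hence
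\[
W(\xi,y)=(\beta_0,\sigma(y)\alpha(y))
\]
is a continuous vector field tangent to $\Xi_\rho\times N$. Let $\eta>0$. By {\bf(B3)},
\[
\dist\big((\beta_0,\alpha(y)),\hbG(\xi,y)\big)\le L\eta
\]
on a neighbourhood of $(\xi_0,y_0)$ in $\Xi_\rho\times N$. There \eqref{fine} gives $D\phi\cdot W\le KL(w+\eta)$. Equivalently, every function touching $\log(w+\eta)$ from below on this neighbourhood has derivative at most $KL$ along $W$. We apply (T1) in $C^1$ coordinates on $\Xi_\rho\times N$. It gives an integral curve $\tilde\gamma(h)=(\xi_0+h\beta_0,\tilde y(h))$ of $W$, starting at $(\xi_0,y_0)$, such that
\[
w(\tilde\gamma(h))+\eta\le e^{KLh}\,(g(s_0)+\eta)\qquad\text{for small }h\ge0.
\]

The curves $y(s_0+\cdot)$ and $\tilde y$ are horizontal and start at $y_0$. Their controls $a(s_0+\cdot)$ and $\alpha(\tilde y(\cdot))$ are bounded and have the same Lebesgue value $a_0$ at $0$. By Lemma \ref{contact}, $d_X(y(s_0+h),\tilde y(h))=o(h)$. Also $\xi(s_0+h)=\xi_0+h\beta_0+o(h)$. So \eqref{lip} gives
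\[
g(s_0+h)\le w(\tilde\gamma(h))+o(h)\le g(s_0)+KL\,(g(s_0)+\eta)\,h+o(h).
\]
Letting $h\to0$ and then $\eta\to0$, we obtain $g'(s_0)\le KLg(s_0)$.
\end{proof}

\subsection*{Step 3. Arbitrary arcs}

\begin{prpstn}\label{inv}
Let $S$ be as in Proposition \ref{core}, and assume {\bf(N3)}. Then $S$ is invariant.
\end{prpstn}

\begin{proof}
By \eqref{gron} and a finite covering by charts, an arc which starts in $S$ and whose component $\tx$ avoids $\Sigma$ remains in $S$.

Let $\gamma=(t,\tx,z)$ be any arc on $[0,\tau]$. Choose $\rho>0$ with $[t(s)-\rho,t(s)+\rho]\subset J$ for all $s$, and put
\[
\omega(t,x,z)=\min\big\{\rho,\ \inf\{|(t,z)-(\bar t,\bar z)|:(\bar t,x,\bar z)\in S\}\big\},\qquad g=\omega\circ\gamma.
\]
The function $g$ is lsc and vanishes exactly when $\gamma(s)\in S$. We prove that it is nonincreasing. Let $Z$ be the closed set of times which have no neighbourhood in $[0,\tau]$ on which $g$ is nonincreasing. We must show that $Z=\emptyset$.

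The translates of $\gamma$ in the variables $(t,z)$ by vectors of norm less than $\rho$ are arcs. If $g(s_1)<\rho$, one of them, translated by a vector of norm $g(s_1)$, lies in $S$ at time $s_1$. It stays in $S$ as long as $\tx$ avoids $\Sigma$. Hence $g$ is nonincreasing on every interval where $\tx$ avoids $\Sigma$, and so $\tx(Z)\subset\Sigma$. Applying {\bf(N3)} to the same translate gives $\liminf_{s\downarrow s_1}g(s)\le g(s_1)$ for $s_1\in Z$; this is trivial if $g(s_1)=\rho$. Using lower semi-continuity at the right end point, we conclude that
\begin{equation}\label{gap}
g\text{ is nonincreasing on }[s_1,s_2]\quad\text{whenever }(s_1,s_2)\cap Z=\emptyset.
\end{equation}
In particular $Z$ has no isolated point.

Suppose that $Z\ne\emptyset$. Each stratum is a countable union of compact sets. By Baire's theorem there are $s_0\in Z$, an interval $I$ which is a neighbourhood of $s_0$ in $[0,\tau]$, and a stratum $M$ with $\tx(Z\cap I)\subset M$. Put $x_0=\tx(s_0)\in\Sigma$. Take $s_j\in Z\setminus\{s_0\}$ with $s_j\to s_0$. The averages of $(\dot\tx,\ell)$ between $s_0$ and $s_j$ cluster at an element of $G_M(x_0)$, after reversing time if $\e=-1$. So alternative (a) of {\bf(HC)} fails at $x_0$, and (b) holds.

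Consider $G_M$ as a control system on a small coordinate ball of $M$ around $x_0$, with a single stratum. It is lsc, bounded and has closed graph, hence it is continuous. It therefore satisfies {\bf(B1)}--{\bf(B5)} with no variable $x'$ and with $\sigma=\mathrm{Id}$. For this system and the set $S\cap(J\times M\times\R)$, both {\bf(N1)} and {\bf(N2)} follow from the assumed {\bf(N1)}, and the function \eqref{defw} is the restriction of $\omega$. Proposition \ref{core} uses only the data in the chart, and here it applies with every $L>0$. Thus, near $\gamma(s_0)$ in $J\times M\times\R$, the function $\omega$ is Lipschitz and is nonincreasing along the arcs lying in $J\times M\times\R$. Let $P=(t,x,z)$ and $P_j$ belong to this neighbourhood, and let $h_j\downarrow0$. Comparing $P_j$ with the arc given by Proposition \ref{tang}, we get
\begin{equation}\label{dini}
\frac{P_j-P}{h_j}\to V\in\bG_M(x)\quad\Longrightarrow\quad\limsup_j\frac{\omega(P_j)-\omega(P)}{h_j}\le0.
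\end{equation}

As in \cite{BH,RSZ,GRZ}, Lipschitz continuity on the stratum now controls the excursions from it. Shrink $I$ so that $\gamma(Z\cap I)$ lies in the above neighbourhood. Then $g$ is Lipschitz on $Z\cap I$. For $s_1<s_2$ in $Z\cap I$, let $\tilde g$ be the function on $[s_1,s_2]$ which equals $g$ on $Z$ and is affine on the closure of each complementary interval. It is Lipschitz, and $\tilde g'\le0$ outside $Z$ by \eqref{gap}. Almost every $s\in Z\cap[s_1,s_2]$ is a limit from the right of points of $Z$, and is such that $\tilde g'(s)$ exists and $\dot\gamma(s)\in\bG(\tx(s))$. At such a time $\dot\gamma(s)\in\bG_M(\tx(s))$, and \eqref{dini} gives $\tilde g'(s)\le0$. Therefore $g(s_2)\le g(s_1)$. Together with \eqref{gap}, this shows that $g$ is nonincreasing on $I$, which contradicts $s_0\in Z$.
\end{proof}

\subsection*{Step 4. Proof of Theorem \ref{subopt}}

\emph{Bilateral subsolutions.} Extend $u$ by $+\infty$ for $t>T$; it remains lsc. We first show that \eqref{sub} and \eqref{ishii} also hold from below at $t=T$.

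Let $(Y,\mathcal H)$ be $(\R^d,H_*)$ or $(M,H_M)$. In both cases $\mathcal H$ is lsc on $Y\times\R^d$; for $H_M$ this follows from Proposition \ref{tang}. Let $\phi$ touch $u$ from below on $(0,\infty)\times Y$ at $(T,x)$. We may assume that the minimum is strict. Suppose that
\begin{equation}\label{rel}
u(T,x)=\liminf_{t\uparrow T,\ Y\ni\bar x\to x}u(t,\bar x).
\end{equation}
Minimize $u-\phi+\eta/(T-t)$ over the points with $t<T$ of a small compact neighbourhood of $(T,x)$ in $(0,T]\times Y$. By \eqref{rel} the minimum tends to $(u-\phi)(T,x)$ as $\eta\downarrow0$, so the minimum points $(t_\eta,x_\eta)$ tend to $(T,x)$. At these points
\[
-\partial_t\phi+\frac{\eta}{(T-t_\eta)^2}+\mathcal H(x_\eta,D\phi)\le0.
\]
In the limit, $-\partial_t\phi+\mathcal H(x,D\phi)\le0$ at $(T,x)$.

For $Y=\R^d$, condition \eqref{rel} is \eqref{final}. So \eqref{ishii} holds from below on all of $(0,\infty)\times\R^d$. For $Y=M$ we need \eqref{rel} only when $G_M(x)\ne\emptyset$. If $x\in\Sigma$, it follows from \eqref{trace} along a trajectory given by Proposition \ref{tang}. If $x\notin\Sigma$, take a chart as in Definition \ref{bracket}. The elements of $\hG$ with $a=0$ show that $H_*(\cdot,p)\ge-R|p'|-R$ in the chart, where $p'$ is the component of $p$ dual to $x'$. By \eqref{ishii} we may apply (T1) to $u$ in the variables $(t,x',y)$, with $\Phi=\{-1\}\times B_R\times\{0\}$ and $c=R$. This gives a curve $(T-h,x'(h),y)$ starting at $(T,x)$ along which $u\le u(T,x)+Rh$. Its space component lies in $M$ by {\bf(B1)}, and \eqref{rel} follows.

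Now let $J=(0,\infty)$, $\e=-1$ and $S=\{z\ge u(t,x)\}$. For $\nu=(\partial_t\phi,D\phi,-1)$ and $V=-(1,f,-\ell)$ we have
\begin{equation}\label{dict}
\nu\cdot V=-\partial_t\phi-D\phi\cdot f-\ell.
\end{equation}
Thus \eqref{sub} and \eqref{ishii} are exactly {\bf(N1)} and {\bf(N2)} for the normals which come from test functions. A normal at $(t,x,z)$ is also a normal at $(t,x,u(t,x))$, because upward translations map $S$ into itself. By (T2), it is a limit of positive multiples of normals coming from test functions. In the case of {\bf(N1)} we apply (T2) in coordinates on $J\times M$, since only the tangential part of $\nu$ matters. The functions
\[
(x,\nu)\mapsto\sup_{V\in\bG_M(x)}\nu\cdot V,\qquad(x,\nu)\mapsto\liminf_{\bar x\to x}\max_{V\in\bG(\bar x)}\nu\cdot V
\]
are lsc and positively homogeneous in $\nu$. So {\bf(N1)} and {\bf(N2)} hold for all normals. Finally, \eqref{trace} gives {\bf(N3)}. By Proposition \ref{inv} the set $S$ is invariant, which is the sub-optimality principle.

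\smallskip
\emph{Continuous or strong subsolutions.} Let $J=(0,T)$, $\e=1$ and $S=\{z\le u(t,x)\}$. Identity \eqref{dict} now holds with $\nu=(-\partial_t\phi,-D\phi,1)$ and $V=(1,f,-\ell)$. The same argument, with (T2) applied to $-u$, gives {\bf(N1)}, and also {\bf(N2)} if $u$ is strong. Condition {\bf(N3)} is clear if $u$ is continuous, and void if $\Sigma=\emptyset$. So $S$ is invariant. This is sub-optimality for $t_2<T$, and upper semi-continuity extends it to $t_2=T$. \qed

\section{Proofs of the main results}\label{s5}

\begin{proof}[Proof of Theorem \ref{thmC}]
(i) Let $t<T$, and take the trajectory from $(t,x)$ which Proposition \ref{super} provides for $u_2$. By Theorem \ref{subopt},
\begin{equation}\label{comp}
u_1(t,x)\le u_1(T,\tx(T))+\int_t^T\ell\le u_2(T,\tx(T))+\int_t^T\ell\le u_2(t,x).
\end{equation}

(ii) We show that $v$ is usc. Let $(t_j,x_j)\to(t,x)$, and take $J=\R$, $\e=1$. Let $S_j$ be the set of all points reached by arcs starting at $(t_j,x_j,0)$. It is closed, by compactness of trajectories, and invariant. By Lemma \ref{nec}, Proposition \ref{core} applies to $S_j$, with constants independent of $j$.

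Let $\gamma$ be the arc from $(t,x,0)$ associated with a minimizer for $v(t,x)$. Divide $[0,T-t]$ into finitely many intervals $[s_i,s_{i+1}]$, each mapped by $\gamma$ into a set $\Xi_\rho\times U''$ of a chart with bracket generating fields. Suppose that $\dist(\gamma(s_i),S_j)\to0$, as is the case for $s_i=0$. Let $w_j$ be the function \eqref{defw} of $S_j$ in the $i$-th chart. Since $d_X$ induces the usual topology, \eqref{lip} gives $w_j(\gamma(s_i))\to0$. Then $w_j(\gamma(s_{i+1}))\to0$ by \eqref{gron}, so $\dist(\gamma(s_{i+1}),S_j)\to0$.

By induction, $\dist(\gamma(T-t),S_j)\to0$. So there are trajectories starting at $(t_j,x_j)$ whose final times $T_j$, end points and integral costs converge to those of the minimizer. Stopping or prolonging them to time $T$ changes end points and costs by $O(|T_j-T|)$. As $\vp$ is continuous, $\limsup v(t_j,x_j)\le v(t,x)$.

With Proposition \ref{value}, this shows that $v$ is continuous. It is a supersolution by Propositions \ref{value} and \ref{super}. Its hypograph over $J=(0,T)$ is closed and invariant for $\e=1$, so $v$ is a subsolution by Lemma \ref{nec} and \eqref{dict}. Uniqueness follows from (i).
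\end{proof}

\begin{proof}[Proof of Theorem \ref{thmL}]
The comparison is again \eqref{comp}, and it implies uniqueness. By Propositions \ref{value} and \ref{super}, $v$ is a supersolution satisfying \eqref{final} and \eqref{trace}. Its epigraph over $J=(0,T)$ is closed and invariant for $\e=-1$. By Lemma \ref{nec} and \eqref{dict}, $v$ satisfies \eqref{sub} and \eqref{ishii} from below. Note that this existence argument does not use {\bf(B5)}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption {\bf(HG)} is clear. We take $n=d$ in Definition \ref{bracket}, so that only {\bf(B4)} has to be arranged. Cut $\R^d$ into half-open unit cubes. It suffices to partition each bounded subanalytic set $Y$ into finitely many $C^1$ submanifolds satisfying {\bf(B4)}. We argue by induction on $k=\dim Y$, the case $k=0$ being trivial.

By (T5), partition $Y$ into finitely many subanalytic $C^1$ submanifolds, and let $N$ be one of dimension $k$. The sets $\{y\in N:\dim E_N(y)=j\}$ are subanalytic, so $N$ can be partitioned into finitely many subanalytic $C^1$ submanifolds on which $\dim E_N$ is constant. Those of dimension $k$ are open in $N$. They have the same tangent spaces as $N$, and hence satisfy {\bf(B4)}. All remaining pieces have dimension less than $k$, and the induction hypothesis applies to them.

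Thus $\Sigma=\emptyset$, and Theorems \ref{thmC} and \ref{thmL} apply.
\end{proof}

\section{Counterexamples}\label{s6}

\subsection{The conditions defining bilateral solutions}
Let $d=1$, with strata $(-\infty,0)$, $\{0\}$, $(0,\infty)$ and zero running cost. Let $\vp(0)=0$ and $\vp=1$ elsewhere, and put $u(t,x)=\vp(x)$.

Suppose first that the velocities fill $[-1,1]$ at every point. Then $u$ satisfies \eqref{sup} and \eqref{sub} from below, as well as \eqref{final}. So does $v$, but $v(t,x)=0$ for $|x|\le T-t$. Hence $u$ and $v$ are distinct bilateral solutions in the sense of \cite{GRZ}, although the hypotheses of \cite[Theorem 1.9]{GRZ} hold. Here $\Sigma=\emptyset$, and it is \eqref{ishii} that excludes $u$.

Suppose next that the only velocity at $x\ne0$ is $-x/|x|$, while the velocities at $0$ fill $[-1,1]$. Then {\bf(HC)} holds with $\Sigma=\{0\}$, and $v$ is the same as before. Now $H_*(0,p)=-|p|$, so $u$ satisfies \eqref{sup}--\eqref{ishii} from below and \eqref{final}. Thus \eqref{trace} cannot be dropped.

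\subsection{A junction condition on the characteristic set}

\begin{prpstn}
Uniqueness in Theorems \ref{thmC} and \ref{thmL} fails if {\bf(B4)} is omitted, even for the Heisenberg fields, a plane interface and a Lipschitz final cost.
\end{prpstn}

\begin{proof}
In $\R^3$ take $X_1=\partial_1$ and $X_2=\partial_2+x_1\partial_3$. The strata are $\Gamma=\{x_3=0\}$ and the two open half-spaces. Let $k=0$ on $\Gamma$ and $k=1$ elsewhere, and put
\[
\hG(x)=\{(a,\ell):|a_1|+|a_2|\le1,\ |a_1|+k(x)|a_2|\le\ell\le1\}.
\]
All the assumptions hold with $n=3$, except {\bf(B4)} along the line $D=\{x_1=x_3=0\}$. We have
\[
H(x,p)=\max\{0,\ |p_1|-1,\ |p_2+x_1p_3|-k(x)\},
\]
and $H_*$ is given by the same formula with $k=1$. Moreover $H_\Gamma=\max\{0,|p_1|-1\}$ on $\Gamma\setminus D$, and $H_\Gamma=H$ on $D$.

Let $\vp_\pm(x)=\pm|x_1|-x_2$, with value functions $v_\pm$. If $D$ is made a stratum, every point becomes a H\"ormander point. So $v_\pm$ is a viscosity solution and a bilateral solution for the refined partition. At a point of $D$, the maximum defining $H_\Gamma$ is attained by one of the controls $0$, $(\pm1,0)$, $(0,\pm1)$. The trajectories through that point with these constant controls stay in $\Gamma$. Sub-optimality along them shows that $v_\pm$ satisfies \eqref{sub} on all of $(0,T)\times\Gamma$, from above and from below. Hence $v_\pm$ is also a solution, in both senses, for the original partition.

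Now let $u_\pm(t,x)=\vp_\pm(x)$. These are supersolutions because $H\ge0$. Where $x_1\ne0$ they are smooth and satisfy \eqref{sub} and \eqref{ishii}. Where $x_1=0$, no function touches $u_+$ from above or $u_-$ from below, either on the whole space or on $(0,T)\times\Gamma$. So $u_+$ is a viscosity solution and $u_-$ is a bilateral solution. But the control $(0,1)$ gives $v_\pm(t,0)\le-(T-t)<0=u_\pm(t,0)$ for $t<T$.
\end{proof}

\subsection{Smooth fields without H\"ormander's condition}

\begin{prpstn}
Uniqueness in Theorem \ref{thmL} fails if {\bf(B5)} is omitted, even when $\Gamma$ is a single smooth algebraic surface in $\R^5$ and $\vp$ is bounded.
\end{prpstn}

\begin{proof}
\emph{Construction.} Start from $[0,1]$, and at step $k\ge1$ remove from the middle of each remaining interval an open \emph{gap of generation $k$}, of length $4^{-k}$. The intervals remaining after step $k$ have length between $2^{-k-1}$ and $2^{-k}$. Their limit is a Cantor set $\mathcal C$ of measure $1/2$.

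Put $\lambda_k=2^{-10^k}$. Let $\Theta$ be the Lipschitz increasing homeomorphism of $\R$ with $\Theta(0)=0$ whose derivative is $4^k\lambda_k$ on the gaps of generation $k$, $0$ a.e.\ on $\mathcal C$, and $1$ outside $[0,1]$. Let $\psi=\min\{1,\max\{0,\Theta^{-1}\}\}$. An interval longer than $3\cdot2^{-k}$ properly contains an interval of length $4^{-k}$ on which $\Theta'\ge4^k\lambda_k$. Hence
\begin{equation}\label{mod}
|\theta-\theta'|\le\lambda_k\quad\Longrightarrow\quad|\psi(\theta)-\psi(\theta')|\le3\cdot2^{-k}.
\end{equation}

Let $c(\theta)=(\theta,\theta^2,\theta^3)$, and fix $\chi\in C_c^\infty(0,1)$ with $\int_0^1\min\{s,1-s\}\chi(s)\,ds=1$. For a gap $I=(\alpha,\beta)$ of generation $k$, put
\[
V_I=c(\Theta(\beta))-c(\Theta(\alpha)),\qquad W(s)=16^k\chi(4^k(s-\alpha))\,V_I\quad\text{for }s\in I.
\]
Let $W=0$ outside the gaps. Since $|V_I|\le4\lambda_k$, the function $W:\R\to\R^3$ is $C^\infty$ and bounded. In the variables $x=(x_1,x_2,\zeta)\in\R\times\R\times\R^3$ define
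\[
X_1=\partial_1+x_2W(x_1)\cdot\partial_\zeta,\qquad X_2=\partial_2,\qquad M=\{(x_1,0,c(\theta)):x_1,\theta\in\R\}.
\]
The strata are $M$ and its complement. We have $E_M=\{a_2=0\}$, so {\bf(B4)} holds. We regard $\psi$ as a function on $M$ through the parameter $\theta$.

\smallskip
\emph{Claim: there is $C_0$ such that $\psi$ is $C_0$-Lipschitz on $M$ for $d_X$.} Consider a horizontal curve of length $\Lambda>0$ joining points of $M$ with parameters $\theta$ and $\theta'$. Since $\psi$ is bounded, we may assume that $2^{-k-2}\le\Lambda<2^{-k-1}$ with $k$ large. If $\delta:=|\theta-\theta'|\le\lambda_k$, then \eqref{mod} gives $|\psi(\theta)-\psi(\theta')|\le12\Lambda$. So let $\delta>\lambda_k$.

Along the curve $|x_2|\le\Lambda$, and $x_1$ visits at most one gap $I$ of generation $j\le k$. Therefore
\[
c(\theta')-c(\theta)=\kappa V_I+e,\qquad|\kappa|\le\|\chi\|_\infty16^j\Lambda^2,\qquad|e|\le4\|\chi\|_\infty16^{k+1}\lambda_{k+1}\le\lambda_k^9.
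\]
Such a gap is indeed visited, since otherwise $\delta\le\lambda_k^9$. Let $\mu=(\theta+\theta')/2$, and let $\mu_I\in[0,1]$ be the midpoint of $\Theta(I)$. The last identity reads
\[
(\theta'-\theta)\big(1,\ 2\mu,\ 3\mu^2+\delta^2/4\big)=\kappa\lambda_j\big(1,\ 2\mu_I,\ 3\mu_I^2+\lambda_j^2/4\big)+e.
\]
Its first component gives $\kappa\lambda_j=\theta'-\theta+O(\lambda_k^9)$. Substituting this in the other two components and dividing by $\theta'-\theta$, we find
\[
\mu-\mu_I=O(\lambda_k^8),\qquad\delta^2-\lambda_j^2=O(\lambda_k^8),\qquad\text{hence}\quad\delta-\lambda_j=O(\lambda_k^7).
\]
For large $k$, the points $\theta$ and $\theta'$ thus lie within $\lambda_k$ of the end points of $\Theta(I)$. Moreover $|\kappa|\ge1/2$, which forces $4^{-j}=O(\Lambda)$. By \eqref{mod},
\[
|\psi(\theta)-\psi(\theta')|\le4^{-j}+6\cdot2^{-k}=O(\Lambda).
\]
This proves the claim.

\smallskip
\emph{Two solutions.} Define
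\begin{gather*}
\hG(x)=\{(a,\ell):|a|\le1,\ C_0|a|\mathbf 1_{x\notin M}\le\ell\le C_0\},\\
\vp(x)=\min\Big\{1,\ \inf_{\bar x\in M}\big(\psi(\bar x)+C_0\,d_X(\bar x,x)\big)\Big\}.
\end{gather*}
Then {\bf(H1)}, {\bf(HG)} and {\bf(B1)}--{\bf(B4)} hold with $n=5$. The function $\vp$ is lsc, by compactness of horizontal curves of bounded length. It is $C_0$-Lipschitz for $d_X$, and it equals $\psi$ on $M$ by the claim. As noted in the proof of Theorem \ref{thmL}, $v$ is a bilateral solution.

So is $u(t,x)=\vp(x)$. Indeed, \eqref{sup} holds because $H\ge0$. We have $H_*(x,p)=(|\sigma(x)^\top p|-C_0)^+$, which equals $H$ outside $M$. The Lipschitz property of $\vp$ therefore gives \eqref{ishii}, as well as \eqref{sub} outside $M$. It also shows that $u$ is continuous along trajectories. Finally, on $M$ we have $H_M(x,p)=|p_1|$, and $u$ does not depend on $x_1$ there.

It remains to see that $u\ne v$. Consider the horizontal curve
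\[
x_1=s,\qquad x_2=\dist(s,\mathcal C),\qquad\zeta=\int_0^s\dist(\tau,\mathcal C)\,W(\tau)\,d\tau,\qquad s\in[0,1].
\]
Each gap $I$ contributes $V_I$ to $\zeta$. So for $s\in\mathcal C$ we have $\zeta=c(\Theta(s))$; the curve is then in $M$ and $\vp=s$. Near a density point of $\mathcal C$, choose $s_1<s_2$ in $\mathcal C$ with
\[
\sqrt2\,C_0\,\big|[s_1,s_2]\setminus\mathcal C\big|<s_2-s_1<T/2.
\]
Start at time $T/4$ from the point with parameter $s_2$. Follow the curve back to $s_1$ with $|a|=1$, which takes time at most $\sqrt2(s_2-s_1)<3T/4$, and then rest. The running cost is less than $s_2-s_1$ and the final cost is $s_1$. Hence $v<s_2=u$ at the starting point.
\end{proof}

\appendix
\section{Tangential dynamics and horizontal curves}\label{appA}

The first lemma is a form of the convexity argument used for tangential dynamics in \cite{BBC2,RSZ,GRZ}.

\begin{lmm}\label{lift}
Let $C\subset\R^q\times\R^m$ be compact, convex and contained in $B_R$, and suppose that its projection on $\R^m$ contains $B_r$. If $\delta=\dist((\beta,a),C)$, there is $\bar\beta$ such that
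\[
(\bar\beta,a)\in(1+\delta/r)\,C,\qquad|\bar\beta-\beta|\le(1+R/r)\,\delta.
\]
\end{lmm}

\begin{proof}
We may assume $\delta>0$. Let $(\beta_1,a_1)$ be the point of $C$ nearest to $(\beta,a)$. Choose $(\beta_2,a_2)\in C$ with $a_2=r(a-a_1)/\delta$. By convexity, $(\beta_1,a_1)+(\delta/r)(\beta_2,a_2)$ belongs to $(1+\delta/r)C$, and its second component is $a$. Take $\bar\beta=\beta_1+(\delta/r)\beta_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tang}]
At points of $\Sigma$, lower semi-continuity follows from {\bf(HC)}. Let $x_0=(x_0',y_0)\in M$ be a bracket point. An element of $G_M(x_0)$ comes from some $(b,a,\ell)\in\hG(x_0)$ with $a\in E_N(y_0)$. The space $E_N(y)$ is the kernel of a continuous matrix of locally constant rank, so the orthogonal projection $\alpha(y)$ of $a$ on it is continuous in $y\in N$. By {\bf(B3)},
\[
\delta(x):=\dist\big((b,\alpha(y),\ell),\hG(x)\big)\to0\qquad\text{as }x=(x',y)\to x_0\text{ in }M.
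\]
Lemma \ref{lift} gives elements $(1+\delta(x)/r)^{-1}(\bar b,\alpha(y),\bar\ell)$ of $\hG(x)$ which converge to $(b,a,\ell)$. Their images lie in $G_M(x)$. So $G_M$ is lsc.

Let $(f_0,\ell_0)\in G_M(x)$. Near $x$ in $M$, the multifunction $G_M$ has nonempty compact convex images. It is lsc, bounded and has closed graph, hence it is continuous. Its point nearest to $(f_0,\ell_0)$ is then a continuous selection. Peano's theorem in a chart of $M$ gives the trajectory.
\end{proof}

The next lemma is the only place where {\bf(B5)} enters the comparison principles.

\begin{lmm}\label{contact}
Assume {\bf(B5)}. Let $y_1$, $y_2$ be horizontal curves starting at $y_0$, with bounded controls $a^1$, $a^2$. Suppose that $\int_0^h|a^i(s)-a_0|\,ds=o(h)$ for $i=1,2$ and some $a_0\in\R^m$. Then $d_X(y_1(h),y_2(h))=o(h)$ as $h\downarrow0$.
\end{lmm}

\begin{proof}
In the analytic case, both curves remain for a short time in the submanifold through $y_0$ given by (T4). If it is a point, there is nothing to prove. Otherwise we restrict the fields to it, which can only increase the distance. We may therefore assume that the fields are bracket generating.

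Use the coordinates and dilations of (T3). The curve $y_i^h(s)=\delta_{1/h}\,y_i(hs)$, $s\in[0,1]$, starts at $0$ and is horizontal for the fields $X_j^h$, with control $a^i(h\,\cdot)$. These controls are bounded and converge to $a_0$ in $L^1(0,1)$. By Gronwall's lemma, $y_1^h(1)$ and $y_2^h(1)$ converge to the same point $p$, namely the value at time $1$ of the integral curve of $\sum_j(a_0)_j\widehat X_j$ starting at $0$. Hence
\[
h^{-1}d_X(y_1(h),y_2(h))=h^{-1}d_X\big(\delta_hy_1^h(1),\delta_hy_2^h(1)\big)\longrightarrow d_{\widehat X}(p,p)=0.\qedhere
\]
\end{proof}

\section{Background from nonsmooth analysis and geometry}\label{appB}

We have used the following published results.

\begin{description}
\item[(T1) Weak decrease.] Let $O$ be an open subset of a Euclidean space, let $w:O\to\R\cup\{+\infty\}$ be lsc, and let $c\in\R$. Let $\Phi$ be usc on $O$ with nonempty compact convex images. Suppose that $\min_{V\in\Phi(P)}D\phi(P)\cdot V\le c$ whenever $\phi$ touches $w$ from below at $P$. Then from each $P_0$ with $w(P_0)<\infty$ there starts a solution of $\dot P\in\Phi(P)$ with $w(P(s))\le w(P_0)+cs$. It is defined for all $s\ge0$ or until it leaves every compact subset of $O$. This is the local form of \cite[Theorem 4.6.1]{CLSW}, applied to $w(P)-c\tau$ with an additional variable $\tau$ satisfying $\dot\tau=1$.

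\item[(T2) Normals to epigraphs.] Let $w$ be lsc and finite at $P$. Every nonzero normal to the epigraph of $w$ at $(P,w(P))$ is a limit of vectors $\lambda_j(D\phi_j(P_j),-1)$, where $\lambda_j>0$, $P_j\to P$, and $\phi_j$ touches $w$ from below at $P_j$. See \cite[Theorem 6.11, Proposition 8.5 and Theorem 8.9]{RW}.

\item[(T3) Chow's theorem and the nilpotent approximation.] Let $X_1,\dots,X_m$ be $C^\infty$ and bracket generating on an $n$-dimensional manifold. Then $d_X$ induces the usual topology. Around every point, regular or singular, there are smooth coordinates centred at that point and dilations $\delta_hy=(h^{k_1}y_1,\dots,h^{k_n}y_n)$, with positive integers $k_i$, with the following properties as $h\downarrow0$. The fields $X_j^h=h(\delta_{1/h})_*X_j$ converge in $C^\infty_{\rm loc}(\R^n)$ to bracket generating polynomial fields $\widehat X_j$, whose linear combinations are complete. Moreover $h^{-1}d_X(\delta_hp,\delta_hq)\to d_{\widehat X}(p,q)$ uniformly on compact sets. See \cite{Bel}, \cite[Chapter 10]{ABB}, and also \cite[Theorem 1.4 and Section 4.2]{ALN}.

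\item[(T4) Nagano's theorem \cite{N}.] Given real analytic vector fields, through every point passes an analytic submanifold to which they are tangent and on which they are bracket generating.

\item[(T5) Cell decomposition \cite{DM}.] The bounded subanalytic sets are the bounded sets definable in the o-minimal structure $\R_{\rm an}$. In particular, a bounded set defined by a first order formula from such sets and from restrictions of analytic functions to compact cubes is subanalytic. Every bounded subanalytic set has a finite partition into subanalytic $C^1$ submanifolds, which can be chosen compatible with finitely many given subanalytic subsets.
\end{description}

\end{document}
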